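\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\dH}{d_{\mathbb{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Uniformly Bounded Random Laplacian Features\\for Every Invariant Kernel on Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

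\begin{document}
\maketitle

\begin{abstract}
Random Fourier features on Euclidean space are unbiased, are eigenfunctions of the Laplacian, and never exceed $\sqrt2$ in absolute value. Their hyperbolic counterparts, the HyLa features of Yu and De~Sa, have the first two properties. However, they grow exponentially away from the origin, and they cannot represent slowly decaying kernels. In this paper, we show that all three properties can be had on hyperbolic space. Every normalized, continuous, isometry-invariant positive semidefinite kernel is the expected product of an explicit random Laplace eigenfunction that is bounded on the whole space by an absolute constant. The same constant serves for every dimension, every kernel and every draw. The main step replaces horocycle waves by localized beams made of waves that do not focus. As consequences, we obtain Hoeffding concentration at every pair of points, uniform approximation on large balls with a nearly optimal number of features, and unbiased one-bit features.
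\end{abstract}

\section{Introduction}

Hierarchical data is often represented by points of hyperbolic space $\Hn$, whose exponential volume growth leaves room for trees \citep{nickel}. To use such points in an ordinary Euclidean model, one needs a feature map that reflects their geometry. \citet{yu} proposed the random features
\[
\operatorname{HyLa}_{\lambda,b,\bo}(\x)=\exp\left(\tfrac{n-1}{2}\langle\bo,\x\rangle_H\right)\cos\left(\lambda\langle\bo,\x\rangle_H+b\right).
\]
Here $\bo$ is a uniform boundary point, $b$ is a uniform phase, and $\langle\bo,\x\rangle_H$ is the logarithm of $(1-\|\x\|^2)/\|\x-\bo\|^2$ in the Poincar\'e ball. Their main theorem (Theorem~4.1 there) says that the expected product of the features at two points is half of a spherical function of their distance. Randomizing $\lambda$ gives a large family of isometry-invariant kernels.

That theorem concerns the mean only. The Euclidean features of \citet{rahimi} are also \emph{bounded}, and boundedness underlies their concentration theory and standard generalization bounds \citep{rudi}. The amplitude of HyLa reaches $e^{(n-1)r/2}$ at distance $r$ from the origin. Yu and De~Sa left the estimation error as a question for future work, and \citet{azangulov} later showed that the variance of features of this type is unbounded over the space. There is also a gap in coverage. Every mixture of HyLa kernels is $O((1+r)e^{-(n-1)r/2})$ at distance $r$. This excludes $e^{-\alpha r}$ for $0<\alpha<(n-1)/2$, although that kernel is positive semidefinite \citep{faraut}.

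In this paper, we remove both restrictions. Our features are sums of eigenfunctions with independent random phases, arranged so that at any one point only a bounded number of summands are significant. We prove the following.

\begin{itemize}[leftmargin=1.2em,itemsep=0.3em]
\item In Section~\ref{sec:bhyla} we construct bounded hyperbolic Laplacian features, or BHyLa. They are exact Laplace eigenfunctions, and they are unbiased for \emph{every} continuous invariant positive semidefinite kernel with unit diagonal. They are bounded on all of $\Hn$ by one absolute constant.
\item In Section~\ref{sec:learning} we deduce that the kernel estimate concentrates at a rate independent of the points, the dimension and the kernel. On a ball of large radius $R$, $O(nR/\eps^2)$ features give uniform error $\eps$. For kernels that vanish at infinity, no feature map improves on this by more than a factor $O(\log(1/\eps))$. We also obtain unbiased one-bit features.
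\end{itemize}

\section{Related Work}

\textbf{Features on hyperbolic space.} The closest works are \citet{yu} and \citet{azangulov}. The latter construct horocycle features for square-integrable kernels on noncompact symmetric spaces. Their Theorem~8 bounds the standard deviation on each compact set and shows that it is unbounded on the full space. They also give an estimator with uniformly bounded variance, but it is not an inner product of features. \citet{parashar} learn positive bounded features on compact manifolds from a discretization, so their features represent the kernel only approximately. Bounded features are available for some special kernels on $\Hn$. By the Crofton formula \citep{robertson}, the parity of a Poisson hyperplane process gives $\pm1$ features for $e^{-\alpha r}$. Random hyperplanes are also the basis of the hashing scheme of \citet{deng}.

\textbf{Bounded variance and bounded features.} For any positive semidefinite kernel with unit diagonal, a Gaussian field with that covariance is an unbiased feature whose products have variance at most $2$. There is no such general construction of bounded features. Some $N\times N$ correlation matrices can be realized only by random variables with supremum norm $\Omega(\sqrt{\log N})$, even if the diagonal is ignored \citep{ammn}. A uniform bound therefore has to come from the geometry of the space.

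\textbf{Bounded eigenfunctions.} A related problem on spheres asks for $L^2$-normalized harmonics that are bounded independently of the degree. \citet{he} recently constructed orthonormal bases of such harmonics in each dimension at least three, with a constant depending on the dimension. \citet{dai} independently treated odd dimensions, and they record that the basis problem for a single degree on $S^2$ is open. Both papers superpose localized beams, and we follow this general strategy. Our beams are different, and our bound is uniform in the dimension and includes the hyperbolic plane.

\textbf{Multiscale random fields.} Several of our ingredients are classical. Fourier--Bessel modes are standard in analysis on the half-space \citep{terras}. Series with geometrically spaced frequencies and random phases appear in \citet{berry}, and logarithmically stratified frequencies are used to simulate random fields \citep{kramer}. Averaging one function over translations and dilations is the reproducing formula of wavelet analysis \citep{grossmann}. What we add is a choice of functions and spacings for which the resulting sums have an absolute bound.

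\section{Background}

\textbf{Half-space model.} Let $n\ge2$ and $\rho=(n-1)/2$. We write points of $\Hn$ as $\x=(\bu,y)$ with $\bu\in\R^{n-1}$ and $y>0$. The metric is $(|d\bu|^2+dy^2)/y^2$, the distance is $\dH$, and the Laplace--Beltrami operator is
\[
\mathcal L=y^2\Delta_{\bu}+(y\partial_y-\rho)^2-\rho^2 .
\]
Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\textbf{Invariant kernels.} Let $\Sigma=\{i\lambda:\lambda\ge0\}\cup(0,\rho]$. For $s\in\Sigma$ put
\[
\mu(s)=\rho^2-s^2\ge0,\qquad
\varphi_s(r)={}_2F_1\left(\rho+s,\rho-s;\tfrac n2;\tfrac12(1-\cosh r)\right).
\]
The spherical function $\varphi_s$ is the smooth radial solution of $\mathcal L\varphi=-\mu(s)\varphi$ with $\varphi(0)=1$. In particular $\varphi_\rho\equiv1$. The hyperbolic form of Bochner's theorem is the following.

\begin{theorem}[\citealp{krein}; see also \citealp{yaglom,faraut}]\label{thm:krein}
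A continuous isometry-invariant kernel $k$ on $\Hn$ with $k(\x,\x)=1$ is positive semidefinite if and only if
\[
k(\x,\x')=\int_\Sigma\varphi_s(\dH(\x,\x'))\,d\nu(s)
\]
for a probability measure $\nu$ on $\Sigma$.
\end{theorem}

We call $\nu$ the spectral measure of $k$. The expected product of HyLa features is $\frac12\varphi_{i\lambda}$, so HyLa covers the imaginary part of $\Sigma$.

\textbf{Bessel modes.} The Macdonald function
\begin{equation}\label{eq:K}
K_s(a)=\tfrac12\int_\R e^{-a\cosh\tau+s\tau}\,d\tau\qquad(a>0)
\end{equation}
is real for $s\in\Sigma$ and solves $(a\partial_a)^2K_s=(a^2+s^2)K_s$. Hence, for $\bxi\ne0$,
\begin{equation}\label{eq:mode}
(\mathcal L+\mu(s))\left[y^\rho K_s(|\bxi|y)\,e^{i\bxi\cdot\bu}\right]=0 .
\end{equation}
Formula 6.576.4 of \citet{gr}, with the duplication formula for $\Gamma$, gives
\begin{equation}\label{eq:mellin}
M_s(z):=\int_0^\infty a^{2z}K_s(a)^2\,\frac{da}a
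=\frac{\sqrt\pi}{4}\,\frac{\Gamma(z)\Gamma(z+s)\Gamma(z-s)}{\Gamma(z+\frac12)}\qquad(z>|\re s|).
\end{equation}

\section{BHyLa: Bounded Features from Laplace Eigenfunctions}\label{sec:bhyla}

In this section, we define a random function $f_s$ for each $s\in\Sigma$. We use the following independent random variables:
\begin{itemize}[leftmargin=1.2em,nosep]
\item a direction $\bt$, uniform on the unit sphere of $\R^{n-1}$ (a random sign if $n=2$);
\item offsets $U$ and $V$, uniform on $[0,1]$;
\item phases $b_j$ and $b_{jm}$ for $j,m\in\Z$, uniform on $[0,2\pi]$.
\end{itemize}
We set $f_\rho\equiv1$. We call $s$ a \emph{high frequency} if $s=i\lambda$ with $\lambda>6\rho^{3/2}$, and we call every other $s\in\Sigma\setminus\{\rho\}$ a \emph{low frequency}.

\textbf{Low frequencies.} As a function of $t=\log(|\bxi|y)$, a Bessel mode has the $L^2$-normalized profile
\[
\psi(t)=M_s(\rho)^{-1/2}\,e^{\rho t}K_s(e^t).
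\]
We will show that $\psi$ is concentrated on an interval with length of order $h$, where $h=1/\max\psi^2$ for $s\in(0,\rho)$ and $h=\sqrt{n/\mu(s)}$ for $s=i\lambda$. We place one mode in each interval of length $h$:
\begin{equation}\label{eq:low}
f_s(\bu,y)=\sqrt{2h}\sum_{j\in\Z}\psi(\log(a_jy))\cos(a_j\bt\cdot\bu+b_j),\qquad a_j=e^{h(j+U)} .
\end{equation}

\textbf{High frequencies.} For large $\lambda$ the profile no longer has a single scale. The rays of a Bessel mode turn around at the height $|\bxi|y=\lambda$ and form a caustic. In fixed dimension the mode is larger there than its typical size by a factor of order $\lambda^{1/6}$. This suggests starting from a different eigenfunction,
\[
y^\rho\exp\left(i\lambda\arsinh(v/y)\right),\qquad v=\bt\cdot\bu .
\]
Its phase is $\lambda$ times the signed distance to the hyperplane $v=0$. The geodesics normal to a hyperplane never meet, and accordingly the modulus of this wave does not depend on $\lambda$. We localize the wave by filtering it in $v$. With $\beta=\rho/\lambda$ and the principal square root, define the filter and the \emph{beam}
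\begin{equation}\label{eq:beam}
G(w)=\frac1\beta\exp\left(i\lambda w-\sqrt{1-iw/\beta}\right),\qquad
W(v,y)=y^\rho\int_\R G(w)\,e^{i\lambda\arsinh((v-w)/y)}\,dw .
\end{equation}
We will show that $W$ is bounded and is concentrated where $|v|\lesssim\rho^{-1/2}$ and $|\log y|\lesssim\rho^{-1}$. The feature adds up translated and dilated beams at these spacings:
\begin{equation}\label{eq:high}
f_s(\bu,y)=\sqrt{\frac{2}{\rho^{3/2}Z}}\;\sum_{j,m\in\Z}\re\left[e^{ib_{jm}}\,W\!\left(a_j\bt\cdot\bu-\frac{m+V}{\sqrt\rho},\;a_jy\right)\right],\qquad a_j=e^{(j+U)/\rho}.
\end{equation}
The normalizing constant is
\begin{equation}\label{eq:Z}
Z=\frac{8\pi}{\rho}M_s(\rho)\,e^{\pi\lambda}\lambda^{1-2\rho}\int_0^\infty\frac{A(\zeta)^2\,d\zeta}{(1+\zeta/\rho)^{2\rho+2}},
\qquad A(\zeta)=\frac{e^{-\zeta-1/(4\zeta)}}{2\sqrt\pi\,\zeta^{3/2}} .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $B$ such that the following statements hold for every $n\ge2$ and every $s\in\Sigma$.
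\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item For every draw, $f_s$ is a smooth real function with $\mathcal Lf_s=-\mu(s)f_s$ and
\[
\sup_{\x\in\Hn}|f_s(\x)|\le B .
\]
\item For all $\x,\x'\in\Hn$, we have $\E[f_s(\x)f_s(\x')]=\varphi_s(\dH(\x,\x'))$.
\item For every draw, every $\x$ and every $\eps\in(0,\frac12)$, an explicit set of at most $C\log^3(1/\eps)$ terms of the series gives $f_s(\x)$ with error at most $\eps$.
\end{enumerate}
\end{theorem}

For $s=i\lambda$, part (ii) says that $f_s/\sqrt2$ has exactly the kernel of HyLa. Since $B$ does not depend on $s$, we can mix over $s$ with no assumption on the spectral measure.

\begin{theorem}\label{thm:all}
Let $k$ be a continuous isometry-invariant positive semidefinite kernel on $\Hn$ with $k(\x,\x)=1$. Draw $s$ from its spectral measure, independently of the other variables, and put $f=f_s$. Then $f$ is a Laplace eigenfunction, and
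\[
|f(\x)|\le B,\qquad \E[f(\x)f(\x')]=k(\x,\x')\qquad\text{for all }\x,\x'\in\Hn .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}. The bound is optimal up to the value of the constant, because any unbiased feature has $\E f(\x)^2=1$.

\textbf{Connection to bounded spherical harmonics.} Take $\x=\x'$ in Theorem~\ref{thm:main}(ii) and integrate against any probability measure $\pi_0$ on $\Hn$. It follows that for every eigenvalue $\mu\ge0$ of $-\mathcal L$ there is a real eigenfunction with $\|f\|_\infty\le B$ and $\|f\|_{L^2(\pi_0)}\ge1$.

\section{BHyLa for Kernel Learning}\label{sec:learning}

In this section, $k$ is a kernel as in Theorem~\ref{thm:all}, with spectral measure $\nu$. We take independent copies $f^{(1)},\dots,f^{(D)}$ of $f$ and put
\[
\Phi(\x)=D^{-1/2}\left(f^{(1)}(\x),\dots,f^{(D)}(\x)\right).
\]
The proofs for this section are in Appendix~\ref{app:concentration}.

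\textbf{Computing a feature.} Algorithm~\ref{alg} lists the terms used in Theorem~\ref{thm:main}(iii). The center $t_0$ is the maximizer of $\psi$ for $s\in(0,\rho)$, and $t_0=M_s'(\rho)/(2M_s(\rho))$ for $s=i\lambda$. The point enters only through $y$ and the inner product $\bt\cdot\bu$. Each term then needs one value of $K_s$ or of $W$, and both are one-dimensional integrals of elementary functions.

\begin{algorithm}[h]
\caption{One BHyLa feature to accuracy $\eps$}\label{alg}
\begin{algorithmic}
\STATE \textbf{sample once} $s\sim\nu$, $\bt$, $U$, $V$ \COMMENT{each phase is drawn at first use and then stored}
\STATE \textbf{input:} a point $(\bu,y)$; set $J=C\log(1/\eps)$
\STATE \textbf{if} $s=\rho$: \textbf{return} $1$
\STATE \textbf{if} $s$ is a low frequency: set $j_*=(t_0-\log y)/h-U$
\STATE \qquad \textbf{return} the sum of the terms of \eqref{eq:low} with $|j-j_*|\le J$
\STATE \textbf{if} $s$ is a high frequency: set $j_*=-\rho\log y-U$ and $m_j=\sqrt\rho\,a_j\bt\cdot\bu-V$
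\STATE \qquad \textbf{return} the sum of the terms of \eqref{eq:high} with $|j-j_*|\le J$ and $|m-m_j|\le J^2$
\end{algorithmic}
\end{algorithm}

\textbf{Estimation error.} With bounded features, the net argument of \citet{rahimi} carries over to $\Hn$. Boundedness also controls the contribution of rare large frequencies, so the kernel need not be smooth.

\begin{theorem}\label{thm:conc}
Let $\eps\in(0,\frac18)$ and $\delta\in(0,1)$, and let $\mathcal B_R\subset\Hn$ be any ball of radius $R$.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item For all $\x,\x'\in\Hn$,
\[
\Pr\left[\,|\langle\Phi(\x),\Phi(\x')\rangle-k(\x,\x')|>\eps\,\right]\le2\exp\left(-D\eps^2/(2B^4)\right).
\]
\item Choose $\Lambda\ge1$ with $\nu\{s:\mu(s)>\Lambda\}\le\eps/(8B^2)$. If
\[
D\ge C\eps^{-2}\left(nR+n\log(n\Lambda/\eps)+\log(1/\delta)\right),
\]
then with probability at least $1-\delta$ the error is at most $\eps$ for all $\x,\x'\in\mathcal B_R$.
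\item Suppose that $|k(\x,\x')|\le\eps$ whenever $\dH(\x,\x')\ge r_\eps$, and that $R\ge2r_\eps+4\log(1/\eps)$. If the inner products of any map $\mathcal B_R\to\R^D$ approximate $k$ uniformly within $\eps$, then
\[
D\ge\frac{c\,nR}{\eps^2\log(1/\eps)} .
\]
\end{enumerate}
\end{theorem}

Part (iii) is the packing argument that \citet{chen} used for the Euclidean Gaussian kernel. We include it to show that (ii) is nearly optimal on large balls.

\textbf{One-bit features.} A bounded feature can be rounded with a random threshold, a device applied to Fourier features by \citet{raginsky}. We use a separate threshold for each point.

\begin{theorem}\label{thm:bit}
Let $\x_1,\dots,\x_N\in\Hn$. Let $T_1,\dots,T_N$ be uniform on $[-B,B]$, independent of each other and of $f$, and put $\sigma_p=\operatorname{sign}(f(\x_p)-T_p)$. Then
\[
B^2\,\E[\sigma_p\sigma_q]=k(\x_p,\x_q)\qquad\text{for }p\ne q .
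\]
Each $\sigma_p$ can be determined exactly by evaluating at most $C$ terms of the series in expectation.
\end{theorem}

For arbitrary $N\times N$ correlation matrices, the factor $B^2$ in such a representation would have to grow like $\log N$ \citep{ammn}.

\section{Conclusion}

Every normalized, continuous, invariant positive semidefinite kernel on hyperbolic space has unbiased random Laplacian features bounded by an absolute constant, as in Euclidean space. Our results are theoretical. We have not run experiments, and we have not optimized $B$; the proof gives a value far above $\sqrt2$. Three questions remain: (1) what the best constant is; (2) whether the whole law of the feature, in addition to its kernel, can be made isometry-invariant; and (3) whether a similar bound holds on other noncompact symmetric spaces.

\appendix

\section{Theorems}\label{app:theorems}

We first record the classical expansion of a spherical function in Bessel modes. We then estimate the profile $\psi$ and the beam $W$, and finally prove the theorems of Section~\ref{sec:bhyla}.

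\begin{lemma}[Bessel expansion of $\varphi_s$]\label{lem:expansion}
Let $s\in\Sigma\setminus\{\rho\}$, $\x=(\bu,y)$ and $\x'=(\bu',y')$. Then
\begin{equation}\label{eq:expansion}
\E_{\bt}\int_0^\infty(a^2yy')^\rho K_s(ay)K_s(ay')\,e^{ia\bt\cdot(\bu-\bu')}\,\frac{da}a
=M_s(\rho)\,\varphi_s(\dH(\x,\x')).
\end{equation}
The integral of the absolute value of the integrand is at most $M_s(\rho)$.
\end{lemma}

\begin{proof}
The last statement is the Cauchy--Schwarz inequality. To prove \eqref{eq:expansion}, first let $s=i\lambda$. The product formula (\citealp{helgason}; \citealp[Lemmas~A.3 and~A.4]{yu}) states that
\[
\varphi_s(\dH(\x,\x'))=\E_{\bo}\exp\left((\rho+s)\langle\bo,\x\rangle_H+(\rho-s)\langle\bo,\x'\rangle_H\right).
\]
In the half-space, take $\boldsymbol o=(\boldsymbol 0,1)$ as the origin, and put $P(\x,\bo)=y/(y^2+|\bu-\bo|^2)$ for $\bo\in\R^{n-1}$. Then $e^{\langle\bo,\x\rangle_H}=P(\x,\bo)/P(\boldsymbol o,\bo)$, and the uniform boundary measure is proportional to $P(\boldsymbol o,\bo)^{2\rho}d\bo$. The powers of $P(\boldsymbol o,\bo)$ cancel. Thus $\varphi_s(\dH(\x,\x'))$ is a constant times the $L^2(\R^{n-1})$ inner product of $P(\x,\cdot)^{\rho+s}$ and $P(\x',\cdot)^{\rho+s}$.

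For $\re s>0$, insert $p^{-\rho-s}=\Gamma(\rho+s)^{-1}\int_0^\infty t^{\rho+s-1}e^{-tp}\,dt$ with $p=y^2+|\bu-\bo|^2$ and evaluate the Gaussian integral. With \eqref{eq:K}, this gives
\[
\int_{\R^{n-1}}P(\x,\bo)^{\rho+s}e^{i\bxi\cdot\bo}\,d\bo
=\frac{2\pi^\rho}{\Gamma(\rho+s)}\left(\frac{|\bxi|}2\right)^{s}y^\rho K_s(|\bxi|y)\,e^{i\bxi\cdot\bu}.
\]
The map $s\mapsto P(\x,\cdot)^{\rho+s}$ is continuous into $L^2$ on $\re s\ge0$, so the same formula gives the $L^2$ Fourier transform when $s=i\lambda$. By Parseval's identity and polar coordinates, the left side of \eqref{eq:expansion} is a constant multiple of $\varphi_s(\dH(\x,\x'))$. Setting $\x=\x'$ shows that the constant is $M_s(\rho)$.

Finally, $|K_s|\le K_\sigma$ when $|\re s|\le\sigma<\rho$. Hence both sides of \eqref{eq:expansion} are holomorphic in the strip $|\re s|<\rho$, and the identity extends to $s\in(0,\rho)$.
\end{proof}

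\begin{lemma}[Localization of the profile]\label{lem:profile}
Let $s$ be a low frequency, and let $h$ and $t_0$ be as in Sections~\ref{sec:bhyla} and~\ref{sec:learning}. Then
\[
|\psi(t)|\le2h^{-1/2}\exp\left(-\frac{|t-t_0|}{20h}\right)\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
In both cases below, $\int\psi^2=1$ and $\psi(t)\to0$ as $t\to\pm\infty$.

\emph{Case $s\in(0,\rho)$.} The function $e^t\cosh\tau=(e^{t+\tau}+e^{t-\tau})/2$ is convex in $(t,\tau)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so \eqref{eq:K} shows that $\psi$ is positive and log-concave. The function $g=h\psi^2$ has maximum $g(t_0)=1$ and integral $h$. It is monotone on each side of $t_0$, so $g(t_0\pm eh)\le1/e$. Log-concavity then gives $g(t)\le\exp(-|t-t_0|/(eh))$ for $|t-t_0|\ge eh$. Therefore $g(t)\le\exp(1-|t-t_0|/(eh))$ for all $t$, which implies the claim.

\emph{Case $s=i\lambda$ with $0\le\lambda\le6\rho^{3/2}$.} Write $\mu=\rho^2+\lambda^2$ and $\kappa=1/h=\sqrt{\mu/n}$. Since $n=2\rho+1\ge2$, we have $\kappa^2\le\rho^2/2+18\rho^2$, and so $\kappa\le5\rho$.

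We first compute $\|\psi'\|_2$. The function $g(t)=K_s(e^t)$ satisfies $g''=(e^{2t}+s^2)g$. Both $g$ and $g'$ are $O(1+|t|)$ at $-\infty$ and decay faster than any exponential at $+\infty$. Integration by parts gives
\[
\int\left((e^{\rho t}g)'\right)^2=\rho^2\int e^{2\rho t}g^2+\int(e^{2\rho t}g)'g'=\mu M_s(\rho)-M_s(\rho+1).
\]
By \eqref{eq:mellin}, $M_s(\rho+1)/M_s(\rho)=\mu\rho/(\rho+\frac12)$. Hence $\|\psi'\|_2^2=\mu/(2\rho+1)=\kappa^2$.

Next we bound the tails of $\psi^2$. Let $\ell(z)=\log M_s(z)$, so that $t_0=\ell'(\rho)/2$. In terms of the trigamma function $\Psi(w)=\sum_{j\ge0}(w+j)^{-2}$, formula \eqref{eq:mellin} gives
\[
\ell''(z)=\Psi(z)-\Psi(z+\tfrac12)+2\re\Psi(z+i\lambda).
\]
Let $z\in[\rho/2,3\rho/2]$. Then
\[
\Psi(z)-\Psi(z+\tfrac12)\le\Psi(z)-\Psi(z+1)=z^{-2}\le100/\kappa^2 .
\]
For $w=z+i\lambda$, comparing the sum with an integral gives
\[
\left|\Psi(w)-\frac1w\right|\le\int_0^\infty\frac{2\,dt}{|w+t|^3}\le\int_0^\infty\frac{2\,dt}{(|w|^2+t^2)^{3/2}}=\frac2{|w|^2}.
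\]
Since $|w|^2\ge\mu/4$ and $\rho\ge\frac12$, it follows that
\[
\re\Psi(w)\le\frac{z+2}{|w|^2}\le\frac{6\rho+8}{\mu}\le\frac{6n}{\mu}=\frac6{\kappa^2}.
\]
Thus $\ell''\le112/\kappa^2$ on $[\rho/2,3\rho/2]$. For $\alpha=\pm\kappa/10$ we have $|\alpha|\le\rho/2$, and Taylor's theorem gives
\[
\int e^{2\alpha(t-t_0)}\psi(t)^2\,dt=\exp\left(\ell(\rho+\alpha)-\ell(\rho)-\alpha\ell'(\rho)\right)\le e^{0.56}<2 .
\]
For $t\ge t_0$ we conclude that $\int_t^\infty\psi^2\le2e^{-\kappa(t-t_0)/5}$, and therefore
\[
\psi(t)^2\le2\|\psi\|_{L^2(t,\infty)}\|\psi'\|_2\le2\sqrt2\,\kappa\,e^{-\kappa(t-t_0)/10}.
\]
For $t\le t_0$ the same argument applies on $(-\infty,t)$. Taking square roots finishes the proof.
\end{proof}

\begin{lemma}[Localization of the beam]\label{lem:beam}
Let $\lambda>6\rho^{3/2}$. For all $v\in\R$ and $y>0$,
\[
|W(v,y)|\le C\exp\left(-\tfrac12\rho\,|\log y|-\tfrac14\left(\sqrt\rho\,|v|\right)^{1/2}\right).
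\]
\end{lemma}

\begin{proof}
Since $\rho\ge\frac12$, the assumption gives
\begin{equation}\label{eq:regime}
\lambda>4\rho,\qquad\rho^3/\lambda^2<1/36,\qquad\sqrt\rho\le1/\beta .
\end{equation}

\emph{Step 1: a contour shift.} The filter $G$ is holomorphic on $\im z>-\beta$. If $\im z\ge0$, then $p=1-iz/\beta$ satisfies $\re p>0$ and $|p|\ge|z|/\beta$. Hence $\re\sqrt p\ge\sqrt{|z|/(2\beta)}$, and
\begin{equation}\label{eq:Gbound}
|G(z)|\le\beta^{-1}\exp\left(-\lambda\im z-\sqrt{|z|/(2\beta)}\right)\qquad(\im z\ge0).
\end{equation}
Substituting $w=v-y\sinh\tau$ in \eqref{eq:beam} gives $W(v,y)=y^\rho\int_\R H(\tau)\,d\tau$, where
\[
H(\tau)=e^{i\lambda\tau}\,G(v-y\sinh\tau)\,y\cosh\tau .
\]
For real $\tau$ and $0\le\eta\le\pi/2$, the point
\[
v-y\sinh(\tau-i\eta)=v-y\sinh\tau\cos\eta+iy\cosh\tau\sin\eta
\]
lies in the closed upper half-plane. Also $|\sinh(\tau-i\eta)|\ge|\sinh\tau|$ and $|\cosh(\tau-i\eta)|\le\cosh\tau$. By \eqref{eq:Gbound}, $H(\tau-i\eta)$ decays faster than any exponential as $|\tau|\to\infty$, uniformly in $\eta$. Cauchy's theorem gives
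\begin{equation}\label{eq:shift}
W(v,y)=y^\rho\int_\R H(\tau-i\eta)\,d\tau\qquad(0\le\eta\le\pi/2).
\end{equation}

\emph{Step 2: the choice of contour.} Put $\gamma=\frac12$ if $y\le1$ and $\gamma=2$ if $y>1$. Choose $\eta$ with $\sin\eta=\gamma\rho/\lambda$. By \eqref{eq:regime}, $\sin\eta\le\frac12$. Hence $\cos\eta\ge\frac12$ and
\[
\lambda\eta\le\lambda(\sin\eta+\sin^3\eta)\le\gamma\rho+8\rho^3/\lambda^2\le\gamma\rho+1 .
\]
Take absolute values in \eqref{eq:shift}, apply \eqref{eq:Gbound}, and change variables to $w=y\sinh\tau\cos\eta$. We have $y\cosh\tau\,d\tau\le2\,dw$ and $y\cosh\tau\ge\sqrt{y^2+w^2}$. This yields
\begin{equation}\label{eq:Wint}
|W(v,y)|\le2e\int_\R e^{\rho Q(y,w)}\,e^{-\sqrt{|v-w|/(2\beta)}}\,\frac{dw}\beta,
\qquad Q(y,w)=\log y+\gamma\left(1-\sqrt{y^2+w^2}\right).
\end{equation}

\emph{Step 3: the exponent.} Let $S(w)=\sqrt{1+w^2}-1$. We claim that
\[
Q(y,w)\le-\tfrac12|\log y|-\tfrac12S(w).
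\]
For $y\le1$ this follows from $1-y\le-\log y$ and $\sqrt{y^2+w^2}-y\ge S(w)$. For $y>1$, the quantity $\sqrt{y^2+w^2}-1$ is at least $\log y$ and at least $S(w)$. Twice this quantity is then at least $\frac32\log y+\frac12S(w)$, which proves the claim.

Put $X=\sqrt\rho\,|w|$. The expression $\rho S(w)=X^2/(\sqrt{1+X^2/\rho}+1)$ increases with $\rho$ when $X$ is fixed. Since $\rho\ge\frac12$,
\[
\rho S(w)\ge\tfrac12\left(\sqrt{1+2X^2}-1\right)\ge\tfrac12(X-1)\ge\tfrac12\sqrt X-1 .
\]
Subadditivity of the square root and \eqref{eq:regime} give $\sqrt X\ge(\sqrt\rho\,|v|)^{1/2}-\sqrt{|v-w|/\beta}$. Inserting these bounds into \eqref{eq:Wint} and putting $z=(v-w)/\beta$, we obtain
\[
|W(v,y)|\le2e^{3/2}\exp\left(-\tfrac12\rho|\log y|-\tfrac14(\sqrt\rho\,|v|)^{1/2}\right)
\int_\R\exp\left(-\left(\tfrac1{\sqrt2}-\tfrac14\right)\sqrt{|z|}\right)dz .
\]
The last integral is a finite absolute constant.
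\end{proof}

\begin{lemma}[Reproducing property of the beam]\label{lem:reproducing}
Let $s=i\lambda$ with $\lambda>6\rho^{3/2}$. For $a>0$, $v\in\R$ and a unit vector $\bt$, put $W_{a,v,\bt}(\x)=W(a\bt\cdot\bu-v,ay)$. Then $\mathcal LW_{a,v,\bt}=-\mu(s)W_{a,v,\bt}$, and
\begin{equation}\label{eq:reproducing}
\E_{\bt}\int_0^\infty\!\!\int_\R W_{a,v,\bt}(\x)\,\overline{W_{a,v,\bt}(\x')}\,dv\,\frac{da}a=Z\,\varphi_s(\dH(\x,\x')).
\end{equation}
Moreover, $Z\ge c\rho^{-3/2}$.
\end{lemma}

\begin{proof}
For $\re p>0$ we have the standard Laplace transform
\[
e^{-\sqrt p}=\frac1{2\sqrt\pi}\int_0^\infty\zeta^{-3/2}e^{-1/(4\zeta)}e^{-p\zeta}\,d\zeta .
\]
Taking $p=1-iz/\beta$ and $\xi=\lambda+\zeta/\beta$ gives
\[
G(z)=\int_\lambda^\infty A(\beta(\xi-\lambda))\,e^{i\xi z}\,d\xi\qquad(\im z\ge0).
\]
With $\eta=\pi/2$, formula \eqref{eq:shift} reads
\[
W(v,y)=y^\rho e^{\pi\lambda/2}\int_\R e^{i\lambda\tau}\,G(v+iy\cosh\tau)\,(-iy\sinh\tau)\,d\tau .
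\]
Insert the integral for $G$. The resulting double integral converges absolutely, because $A$ is integrable and $\xi\ge\lambda$. Integration by parts and \eqref{eq:K} give
\[
\int_\R e^{i\lambda\tau}e^{-\xi y\cosh\tau}(-iy\sinh\tau)\,d\tau=\frac{2\lambda}\xi K_s(\xi y).
\]
Consequently,
\begin{equation}\label{eq:Wfourier}
W(v,y)=y^\rho\int_\lambda^\infty q(\xi)K_s(\xi y)\,e^{i\xi v}\,d\xi,
\qquad q(\xi)=2e^{\pi\lambda/2}\,\frac\lambda\xi\,A(\beta(\xi-\lambda)).
\end{equation}
The weight $q$ decays exponentially, so we may differentiate under the integral. The eigenvalue equation now follows from \eqref{eq:mode}.

By \eqref{eq:Wfourier} and Plancherel's theorem, the inner integral in \eqref{eq:reproducing} equals
\[
2\pi(a^2yy')^\rho\int_\lambda^\infty q(\xi)^2K_s(\xi ay)K_s(\xi ay')\,e^{i\xi a\bt\cdot(\bu-\bu')}\,d\xi .
\]
We integrate over $a$ and $\bt$ for fixed $\xi$, take $\xi a$ as the new variable, and apply Lemma~\ref{lem:expansion}. The last statement of that lemma justifies the change of order. The left side of \eqref{eq:reproducing} becomes
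\[
2\pi M_s(\rho)\left(\int_\lambda^\infty q(\xi)^2\xi^{-2\rho}\,d\xi\right)\varphi_s(\dH(\x,\x')).
\]
The substitution $\xi=\lambda(1+\zeta/\rho)$ identifies the coefficient with $Z$ in \eqref{eq:Z}.

It remains to bound $Z$ from below. Recall that
\[
|\Gamma(\tfrac12+i\lambda)|^2=\frac\pi{\cosh\pi\lambda},\qquad
|\Gamma(1+i\lambda)|^2=\frac{\pi\lambda}{\sinh\pi\lambda},
\]
and that $|\Gamma(z+1+i\lambda)|^2\ge\lambda^2|\Gamma(z+i\lambda)|^2$ for $z>0$. Since $2\rho$ is a positive integer, induction gives $|\Gamma(\rho+i\lambda)|^2\ge\pi\lambda^{2\rho-1}e^{-\pi\lambda}$. Log-convexity of $\Gamma$ gives $\Gamma(\rho+\frac12)\le\sqrt\rho\,\Gamma(\rho)$. By \eqref{eq:mellin},
\[
M_s(\rho)\,e^{\pi\lambda}\lambda^{1-2\rho}\ge\tfrac14\pi^{3/2}\rho^{-1/2}.
\]
Finally, $(1+\zeta/\rho)^{2\rho+2}\le e^{6\zeta}$ because $\rho\ge\frac12$. Hence
\[
Z\ge2\pi^{5/2}\rho^{-3/2}\int_0^\infty A(\zeta)^2e^{-6\zeta}\,d\zeta=c\rho^{-3/2}.\qedhere
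\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The case $s=\rho$ is trivial. Otherwise let $j_*$ and $m_j$ be as in Algorithm~\ref{alg}.

\emph{Parts (i) and (iii).} At a low frequency, Lemma~\ref{lem:profile} bounds the absolute value of the $j$th term of \eqref{eq:low}, with its prefactor, by
\[
2\sqrt2\,\exp\left(-\tfrac1{20}|j-j_*|\right).
\]
At a high frequency, the prefactor in \eqref{eq:high} is at most $C$ by Lemma~\ref{lem:reproducing}. Lemma~\ref{lem:beam} then bounds the absolute value of the $(j,m)$ term by
\[
C\exp\left(-\tfrac12|j-j_*|-\tfrac14\sqrt{|m-m_j|}\right).
\]
In both cases the sum of these bounds is at most an absolute constant $B\ge1$, whatever the real numbers $j_*$ and $m_j$ are. The terms that Algorithm~\ref{alg} omits contribute at most $Ce^{-J/20}$, and it keeps at most $(2J+1)(2J^2+1)$ terms. This proves the bound in (i), and it proves (iii).

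When $\x$ ranges over a compact set, $j_*$ stays bounded, and so does $m_j$ for each fixed $j$. Hence the series converge locally uniformly. Every term solves $(\mathcal L+\mu(s))f=0$, by \eqref{eq:mode} or Lemma~\ref{lem:reproducing}. The sum solves this equation in the sense of distributions, and it is smooth by elliptic regularity.

\emph{Part (ii).} The bounds above allow us to multiply the series and take expectations term by term. Products of terms with different phases have mean zero. For a uniform phase $b$ and complex numbers $z,z'$,
\[
\E\left[\re(e^{ib}z)\re(e^{ib}z')\right]=\tfrac12\re(z\overline{z'}).
\]
We also use that $\E_U\sum_jF(\delta(j+U))=\delta^{-1}\int_\R F$ for integrable $F$ and $\delta>0$.

At a low frequency, averaging over the phases and then over $U$ gives
\[
\E[f_s(\x)f_s(\x')]=\E_{\bt}\int_0^\infty\psi(\log(ay))\,\psi(\log(ay'))\cos(a\bt\cdot(\bu-\bu'))\,\frac{da}a .
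\]
This equals $\varphi_s(\dH(\x,\x'))$ by Lemma~\ref{lem:expansion}. At a high frequency, averaging over $V$ and $U$ produces the factors $\sqrt\rho$ and $\rho$. We obtain
\[
\E[f_s(\x)f_s(\x')]=\frac1Z\,\re\,\E_{\bt}\int_0^\infty\!\!\int_\R W_{a,v,\bt}(\x)\,\overline{W_{a,v,\bt}(\x')}\,dv\,\frac{da}a ,
\]
which equals $\varphi_s(\dH(\x,\x'))$ by Lemma~\ref{lem:reproducing}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
The quantities $h$ and $Z$ are Borel functions of $s$, so $f_s(\x)$ is jointly measurable in $s$ and the other random variables. By Theorem~\ref{thm:main}(i), $f$ is an eigenfunction bounded by $B$. Conditioning on $s$ and applying Theorems~\ref{thm:main}(ii) and~\ref{thm:krein} gives
\[
\E[f(\x)f(\x')]=\int_\Sigma\varphi_s(\dH(\x,\x'))\,d\nu(s)=k(\x,\x').\qedhere
\]
\end{proof}

\section{Concentration and Rounding of the Kernel Estimate}\label{app:concentration}

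Let $\mathcal V(r)=\int_0^r\sinh^{n-1}t\,dt$, which is proportional to the volume of a ball of radius $r$.

\begin{lemma}[Gradient bound]\label{lem:gradient}
Let $\Lambda\ge1$ and $\mu(s)\le\Lambda$. If $\mathcal Lf=-\mu(s)f$ and $|f|\le B$ on $\Hn$, then $|\nabla f|\le8Bn\sqrt\Lambda$.
\end{lemma}

\begin{proof}
The mean of $f$ over the sphere of radius $t$ about $\x$ is $\varphi_s(t)f(\x)$, because averaging over rotations about $\x$ produces a smooth radial eigenfunction. The radial equation is $(\varphi_s'\sinh^{n-1}t)'=-\mu(s)\varphi_s\sinh^{n-1}t$. Together with $|\varphi_s|\le1$, it gives $|\varphi_s'(t)|\le\Lambda t$. Hence $\varphi_s\ge\frac12$ on $[0,r]$, where $r=\Lambda^{-1/2}\le1$.

The mean of $f$ over the ball of radius $r$ about $\x$ is therefore $\alpha f(\x)$, with $\alpha\ge\frac12$ independent of $\x$. Comparing the balls about two points at distance $t$ gives
\[
\tfrac12|f(\x)-f(\x')|\le2B\,\frac{\mathcal V(r+t)-\mathcal V(r)}{\mathcal V(r)} .
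\]
Thus $|\nabla f|\le4B\,\mathcal V'(r)/\mathcal V(r)$. Since $\mathcal V(r)\ge\sinh^nr/(n\cosh r)$, we have $\mathcal V'(r)/\mathcal V(r)\le n\coth r\le2n/r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conc}}]
Part (i) is Hoeffding's inequality for independent variables in $[-B^2,B^2]$.

\emph{Part (ii).} Let $I_l$ be the indicator that the parameter $s$ of the $l$th feature has $\mu(s)\le\Lambda$. Put
\[
\hat k(\x,\x')=\langle\Phi(\x),\Phi(\x')\rangle,\qquad
\hat k_\Lambda(\x,\x')=\frac1D\sum_{l=1}^DI_l\,f^{(l)}(\x)f^{(l)}(\x'),\qquad k_\Lambda=\E\hat k_\Lambda ,
\]
and let $p_0=\exp(-D\eps^2/(32B^4))$. At all pairs of points we have $|k-k_\Lambda|\le\eps/8$ and $|\hat k-\hat k_\Lambda|\le B^2D^{-1}\sum_l(1-I_l)$. By Hoeffding's inequality, the last quantity exceeds $\eps/4$ with probability at most $p_0$.

By Lemma~\ref{lem:gradient}, $\hat k_\Lambda-k_\Lambda$ is $16B^2n\sqrt\Lambda$-Lipschitz in each variable. It therefore changes by at most $\eps/4$ when both points move by at most $r_0=\eps/(128B^2n\sqrt\Lambda)$. A maximal $r_0$-separated subset of $\mathcal B_R$ is an $r_0$-net. Since $r^n/n\le\mathcal V(r)\le e^{nr}/n$, its size satisfies
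\[
N\le\frac{\mathcal V(R+1)}{\mathcal V(r_0/2)}\le\left(\frac{2e^{R+1}}{r_0}\right)^n .
\]
Hoeffding's inequality and a union bound give $|\hat k_\Lambda-k_\Lambda|\le\eps/4$ at all pairs of net points, except with probability $2N^2p_0$. The four errors add up to less than $\eps$. The total failure probability is at most $(2N^2+1)p_0$, which is at most $\delta$ for the stated $D$.

\emph{Part (iii).} We use the following theorem of \citet{alon}. Suppose that a real $N\times N$ matrix has diagonal entries at least $\frac12$ and off-diagonal entries at most $\eps'$ in absolute value, where $1/(2\sqrt N)\le\eps'<\frac14$. Then its rank is at least $c\log N/(\eps'^2\log(1/\eps'))$.

Take a maximal $r_\eps$-separated subset of $\mathcal B_R$, and let $N$ be its size. The balls of radius $r_\eps$ about its points cover $\mathcal B_R$. Since $\sinh(t+a)\ge e^a\sinh t$ for $a,t\ge0$,
\[
N\ge\frac{\mathcal V(R)}{\mathcal V(r_\eps)}\ge e^{(n-1)(R-r_\eps)}\ge e^{(n-1)R/2}\ge\eps^{-2}.
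\]
The Gram matrix of the images of these points has rank at most $D$. Its diagonal entries are at least $1-\eps$, and its other entries are at most $2\eps$ in absolute value. Alon's theorem with $\eps'=2\eps$ gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bit}}]
Since $|f|\le B$, we have $\E[\sigma_p\mid f]=f(\x_p)/B$. The signs are independent given $f$, so the identity follows from Theorem~\ref{thm:all}.

To determine $\sigma_p$, run Algorithm~\ref{alg} with $\eps=2^{-l}$ for $l=2,3,\dots$. Stop as soon as the output differs from $T_p$ by more than $2^{-l}$. The sign of that difference is then $\sigma_p$. The procedure continues past level $l$ only if $|f(\x_p)-T_p|\le2^{1-l}$, which has probability at most $2^{1-l}/B$. Level $l$ uses at most $Cl^3$ terms by Theorem~\ref{thm:main}(iii). The expected number of terms is therefore at most $C\sum_ll^32^{-l}$, which is an absolute constant.
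\end{proof}

\end{document}
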